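\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hM}{\widehat M}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Sample-Optimal Learning of Low-Rank Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a $k\times k$, rank-$r$ model matrix to normalized $L_1$ distance $\epsilon$ takes $\Omega(kr/\epsilon^2)$ observations. Jain and Orlitsky gave a polynomial-time algorithm that uses $\cO(\frac{kr}{\epsilon^2}\log^2\frac r\epsilon)$ observations in five common latent-variable settings. Later efficient estimators also lose logarithmic factors or restrict the matrix.

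We close the gap. In all five settings, one deterministic polynomial-time algorithm learns every rank-$r$ matrix from $\cO(kr/\epsilon^2)$ observations. It is not told the rank, fails with probability at most $e^{-k}$, and extends to matrices of approximately low rank. For fixed $r$ and $\epsilon$, a randomized version runs in time nearly linear in $k$.

The algorithm learns its row and column regularization by descending a convex potential. Its analysis is deterministic, and gives a constant-factor bicriteria guarantee for low-rank approximation in the cut norm.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Data on pairs, such as words and documents or customers and products, is often explained by a few hidden factors. The matrix of expected counts is then large but of low rank, and must be estimated from far fewer observations than it has entries. We study the five settings that Jain and Orlitsky~\cite{JO20} brought together.

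\smallskip\noindent\textbf{Distribution matrices\quad} In topic modeling, $n$ pairs are drawn independently from a distribution $[p_{i,j}]$, and $X_{i,j}$ counts the occurrences of $(i,j)$.

\smallskip\noindent\textbf{Poisson parameters\quad} Purchase counts are independent variables $X_{i,j}\sim\mathrm{Poi}(\lambda_{i,j})$.

\smallskip\noindent\textbf{Bernoulli parameters\quad} The edges of a network are independent variables $X_{i,j}\sim\mathrm{Ber}(p_{i,j})$.

\smallskip\noindent\textbf{Binomial parameters\quad} A study of $t$ subjects yields independent counts $X_{i,j}\sim\mathrm{Bin}(t,p_{i,j})$.

\smallskip\noindent\textbf{Collaborative filtering\quad} Ratings $Y_{i,j}\in[0,1]$ are independent with means $F_{i,j}$. Each is revealed independently with probability $p$. The entry $X_{i,j}$ equals $Y_{i,j}$ if it is revealed and $0$ otherwise.

\subsection{Unified formulation}
Following~\cite{JO20}, call $M:=\E[X]$ the \emph{model matrix} and write $X\sim M$. In each setting $M$ is a multiple of the parameter matrix, so the two have the same rank. The sample size is $n:=\|M\|_1=\sum_{i,j}M_{i,j}$, and the loss of an estimate $\hM$ is
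\[
L(\hM):=\|\hM-M\|_1/\|M\|_1 .
\]
All matrices are $k\times k$ with $k\ge2$, and $r\ge1$ is an integer. The upper bounds cover rectangular matrices after padding with zeros.

\subsection{Overview of the background, main results and techniques}
The benchmark is the following lower bound. Its rate appears in~\cite{JO20} for the first two settings, and Chhor, Klopp and Tsybakov~\cite{CKT24} proved it for distribution matrices over the full range of parameters. Appendix~\ref{app:lower} gives the standard argument in a form that covers all five.

\begin{theorem}\label{th:lower}
Let $r\le k$ and let $n\ge kr$ be an integer. In the Bernoulli, binomial and collaborative-filtering settings, assume that $n/k^2$ is at most $1/2$, $t/2$ and $p/2$, respectively. In each setting, every estimator has $\E L\ge\frac1{48}\sqrt{kr/n}$ for some model matrix of rank at most $r$ with $\|M\|_1=n$.
\end{theorem}

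To our knowledge, the best efficient estimators for unrestricted low-rank matrices are the following two. The Curated SVD of~\cite{JO20} is given $r$ and has loss $\cO(\sqrt{kr/n}\,\log(rn/k))$ with probability $1-k^{-2}$. The localized SVD of~\cite{CKT24}, for distribution matrices, is not given $r$ and has loss $\cO(\sqrt{kr/n}\,\log^{3/2}k)$, also with polynomially small failure probability.

Our algorithm, \emph{Rebalanced SVD}, meets the lower bound up to an absolute constant.

\begin{theorem}\label{th:main}
Rebalanced SVD is deterministic, takes only $X$ as input, and runs in polynomial time, computing $\cO(\log^6(k+\|X\|_1))$ SVDs. In any of the five settings, let $M$ have rank at most $r$, let $n\ge48k$, and let $X\sim M$. With probability at least $1-e^{-k}$, the output $\hM$ has rank less than $2r$ and
\[
L(\hM)\le750\sqrt{kr/n}.
\]
Moreover, $\E L(\hM)=\cO(\sqrt{kr/n})$.
\end{theorem}

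The sample complexity of polynomial-time learning is therefore $\Theta(kr/\epsilon^2)$. There is no condition on the entries, marginals, coherence or singular values of $M$. We have not optimized the constants or the powers of the logarithm in the running time.

The same estimate is accurate when $M$ is only close to low rank. Define
\[
\Delta_r(M):=\inf\Big(\sum_{i,j}\frac{(M_{i,j}-A_{i,j})^2}{a(i)\,b(j)}\Big)^{1/2},
\]
where the infimum is over matrices $A$ of rank at most $r$ and positive probability vectors $a,b$.

\begin{theorem}\label{th:oracle}
For every model matrix $M$ with $n\ge48k$, of any rank, with probability at least $1-e^{-k}$,
\[
L(\hM)\le1000\,\min_{r\ge1}\Big(\sqrt{kr/n}+\Delta_r(M)/n\Big).
\]
\end{theorem}

For a distribution matrix one may take $a,b$ to be the marginals. Then $(\Delta_r(M)/n)^2$ is at most the sum of the squared canonical correlations after the first $r$, where the trivial correlation $1$ counts as the first.

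Full SVDs can be avoided. Let $z$ be the number of nonzero entries of $X$, and let $\tilde\cO$ hide powers of $\log(k+n)$.

\begin{theorem}\label{th:fast}
Under the assumptions of Theorem~\ref{th:main}, a randomized version of the algorithm, also given only $X$, does the following with probability at least $1-e^{-k}-k^{-2}$. It uses
$\tilde\cO\big((z+k)(r+\sqrt{n/k})+kr^2\big)$ arithmetic operations and returns, in factored form, an estimate of rank less than $4r$ and loss $\cO(\sqrt{kr/n})$.
\end{theorem}

For $n=\Theta(kr/\epsilon^2)$ and count data, this is $\tilde\cO(r+\sqrt r/\epsilon)$ operations per observation.

The earlier estimators normalize or partition the matrix according to its observed row and column sums, and then bound the spectral norm of the noise. We instead search for the normalization.

\smallskip\noindent\textbf{Theorem~\ref{th:noise} and Lemma~\ref{lem:hidden} (informal, see Section~\ref{sec:noise})\quad}
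The noise $X-M$ has cut norm $\cO(\sqrt{kn})$. Hence some row and column weights regularize all of it, with no logarithmic loss. These weights depend on the unknown $M$.

\smallskip\noindent\textbf{Rebalanced SVD (informal, see Section~\ref{sec:alg})\quad}
Spend a fixed budget of weight so as to reduce the product of the large singular values of the regularized observation matrix. Then keep only the components that are still large.

\smallskip
The key step is a comparison. Halving the current weights and adding the unknown ones at most doubles each of the first $r$ singular values, and makes all the others small. So weights that leave $2r$ large singular values can be improved. By convexity, an improvement can be found without knowing $M$.

\subsection{Implications of the results and related work}
The algorithm has one internal parameter $\tau$, an upper bound on the cut norm of the noise. Its default value is $6\sqrt{k\|X\|_1}$. Since nothing else about the noise is used, the results transfer easily. For collaborative filtering we remove the factor $\log(rpk)$ from the bound in~\cite{JO20}.

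\begin{corollary}\label{cor:cf}
Let $F$ have rank at most $r$, let $pk\ge3$, and take $\tau=\sqrt{12pk^3}$. With probability at least $1-e^{-k}$, the estimate $\widehat F=\hM/p$ satisfies $\|\widehat F-F\|_1/k^2\le350\sqrt{r/(pk)}$.
\end{corollary}

The observations may also be dependent. Let $Q$ be a stochastic matrix. At each of $n$ steps, a row $i$ is chosen by any rule based on the past, and a column is drawn from $Q_{i,*}$. A trajectory of a Markov chain is one example. Let $n_i$ be the number of times row $i$ is chosen.

\begin{corollary}\label{cor:markov}
If $Q$ has rank at most $r$, a stochastic matrix $\widehat Q$ computable in polynomial time satisfies, with probability at least $1-e^{-k}$,
\[
\sum_i\frac{n_i}{n}\,\|\widehat Q_{i,*}-Q_{i,*}\|_1\le1200\sqrt{kr/n}.
\]
\end{corollary}

The spectral bounds of Zhang and Wang~\cite{ZW20} involve the mixing time and the stationary distribution. Corollary~\ref{cor:markov} involves neither, although its loss is different, as it weights rows by their visits.

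Efficient $L_1$ recovery from a number of samples linear in $k$ began with Huang, Kakade, Kong and Valiant~\cite{HKKV18}, for a class of positive semidefinite matrices. Recently, Tang et al.~\cite{TCKTZ26} treated probability tensors. Their $L_1$ bounds use an oracle scaling or depend on an imbalance parameter. Zhou and Zhu~\cite{ZZ26} obtained sharp spectral and Frobenius rates, given a uniform bound on the entries, with an estimator that tests exponentially many directions. Algorithms for $L_1$ low-rank approximation~\cite{SWZ17} do not apply directly, because for sparse data $\|X-M\|_1$ is itself of order $n$.

Several ingredients come from earlier work. Regularizing, truncating and de-regularizing, and the passage from spectral to $L_1$ error, follow~\cite{JO20}. The algorithmic use of the cut norm goes back to Frieze and Kannan~\cite{FK99} and Alon and Naor~\cite{AN06}. Grothendieck's theorem was applied to sparse random graphs by Gu\'edon and Vershynin~\cite{GV16} and by Le, Levina and Vershynin~\cite{LLV17}. Tropp~\cite{Tro09} computes the Grothendieck factorization of a given matrix, whereas the matrix we need to factor is not observed. Zhang~\cite{Zha16} proposed learning a regularization from localized eigenvectors. Our potential is related to the log-det heuristic for rank~\cite{FHB03}, and its convexity parallels a result of Sezginer and Overton~\cite{SO90}. Our update is a Frank--Wolfe-type step~\cite{FW56} that resembles the Lewis-weight iteration~\cite{CP15}.

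Without a limit on computation, the optimal rate follows quickly from these known tools, as Section~\ref{sec:noise} explains. Our contribution is the comparison argument and the efficient algorithm built on it, stated as Theorem~\ref{th:det}.

\subsection{Arrangement of the paper}
Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:noise} shows that good weights exist, and Section~\ref{sec:alg} shows how to find a substitute for them. The appendices contain the pseudo-code and the remaining proofs.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, with $\sigma_j(A)=0$ for $j>k$. We write $\|A\|$, $\|A\|_F$ and $\|A\|_1$ for the spectral, Frobenius and entrywise $L_1$ norms. By the \emph{cut norm} we mean
\[
\cut A:=\max_{u,v\in\{-1,1\}^k}u^\intercal Av .
\]
\emph{Weights} are positive vectors $w=(w^f,w^b)\in\R^{2k}$, with one coordinate for each row and each column. For a non-negative vector, $|w|$ is the sum of its coordinates. Inequalities, products, powers and logarithms of vectors are coordinatewise. With $D(u)$ the diagonal matrix of $u$, the \emph{regularized} matrix is
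\[
R(A,w):=D^{-1/2}(w^f)\,A\,D^{-1/2}(w^b).
\]
We count operations on real numbers and, except in Theorem~\ref{th:fast}, treat the SVD as a primitive.

The next lemma is proved in Appendix~\ref{app:la}. Parts (c) and (d) are essentially in~\cite{JO20}.

\begin{lemma}\label{lem:la}
For every matrix $A$, weights $w,w'$ and $c>0$:
\begin{enumerate}
\item[(a)] If $w'\ge cw$, then $\sigma_j(R(A,w'))\le\sigma_j(R(A,w))/c$ for all $j$.
\item[(b)] $\cut A\le\frac{|w|}2\|R(A,w)\|$.
\item[(c)] $\|A\|_1\le\frac{|w|}2\|R(A,w)\|_F\le\frac{|w|}2\sqrt{\rank A}\,\|R(A,w)\|$.
\item[(d)] If $\|A_{i,*}\|_1\le c\,w^f(i)$ and $\|A_{*,j}\|_1\le c\,w^b(j)$ for all $i,j$, then $\|R(A,w)\|\le c$.
\end{enumerate}
\end{lemma}

\subsection{A unified framework}
Let $N:=X-M$ be the \emph{noise matrix}. In all five settings $X\ge0$, $\mathrm{Var}(X_{i,j})\le M_{i,j}$, and for every real matrix $A$,
\begin{equation}\label{eq:mgf}
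\E\exp\Big(\sum_{i,j}A_{i,j}X_{i,j}\Big)\le\exp\Big(\sum_{i,j}M_{i,j}(e^{A_{i,j}}-1)\Big).
\end{equation}
This standard condition, also used in~\cite{ZZ26}, is an equality for Poisson parameters. For a variable $U\in[0,1]$, convexity gives $\E e^{aU}\le1+(e^a-1)\E U\le\exp((e^a-1)\E U)$. By independence this covers the last three settings. For distribution matrices, the left side of~\eqref{eq:mgf} equals $(1+\sum_{i,j}p_{i,j}(e^{A_{i,j}}-1))^n$, and $1+x\le e^x$ applies.

\section{Spectral norm of the noise under unknown weights}\label{sec:noise}
Weights based on row and column sums can leave the noise with a large spectral norm, as a counterexample in~\cite{JO20} shows. The cut norm is better behaved. Appendix~\ref{app:noise} proves the following by a union bound.

\begin{theorem}\label{th:noise}
For $X\sim M$ and any $\bar n\ge\max\{n,3k\}$, with probability at least $1-e^{-k}$, $\cut N\le\sqrt{12k\bar n}$.
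\end{theorem}

Grothendieck's factorization theorem turns this into a spectral bound.

\begin{lemma}\label{lem:hidden}
If $\cut N\le\tau$ with $\tau>0$, there is a non-negative $w^*\in\R^{2k}$ with $|w^*|=8\tau$ such that $\|R(N,w)\|\le1/2$ for all weights $w\ge w^*$.
\end{lemma}

The lemma holds for every matrix. Together with Lemma~\ref{lem:la}(c), it shows that $\|A\|_1=\cO(\sqrt{\rank A}\,\cut A)$. Hence a matrix of rank at most $r$ that is closest to $X$ in cut norm has $L_1$ error $\cO(\sqrt{krn})$. What is missing is a way to compute such a matrix.

\section{Recovery algorithm}\label{sec:alg}
The next theorem supplies one, at the price of constant factors in the rank and the distance. It involves no randomness.

\begin{theorem}\label{th:det}
Given any real matrix $X$ and $\tau>0$, Rebalanced SVD computes $\cO(\log^6(k+\|X\|_1/\tau))$ SVDs and returns $\hM$ with $\cut{X-\hM}\le36\tau$. For every $r\ge1$ and every matrix $M$ satisfying
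\begin{equation}\label{eq:ass}
\rank M\le r\qquad\text{and}\qquad\cut{X-M}\le\tau,
\end{equation}
we have $\rank\hM<2r$ and $\|\hM-M\|_1\le100\sqrt r\,\tau$.
\end{theorem}

In particular, an adversarial change to $X$ of known $L_1$ norm $b$ can be absorbed by adding $b$ to $\tau$. For the rest of this section assume~\eqref{eq:ass}, and let $w^*$ be given by Lemma~\ref{lem:hidden} for $N=X-M$. The algorithm seeks weights $w$ that meet two objectives:
\begin{enumerate}
\item[\textbf{(i)}] The total weight is $|w|\le24\tau$.
\item[\textbf{(ii)}] Fewer than $2r$ singular values of $R(X,w)$ exceed $3$.
\end{enumerate}
Such weights need not regularize the noise. They suffice because the analysis is free to use $w+w^*$.

\begin{lemma}\label{lem:rec}
Assume~\eqref{eq:ass}. If $|w|\le24\tau$, $\rank\hM\le m$ and $\|R(X-\hM,w)\|\le\theta$, then
\[
\|\hM-M\|_1\le16(\theta+\tfrac12)\sqrt{m+r}\,\tau .
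\]
\end{lemma}
\begin{proof}
Let $\bar w=w+w^*$, so $|\bar w|\le32\tau$. Lemma~\ref{lem:la}(a) gives $\|R(X-\hM,\bar w)\|\le\theta$, and Lemma~\ref{lem:hidden} gives $\|R(X-M,\bar w)\|\le1/2$. Apply Lemma~\ref{lem:la}(c) to $\hM-M$ with the weights $\bar w$.
\end{proof}

\subsection{Description of the Rebalanced SVD}
If $X=0$ the algorithm returns $0$, so assume $X\ne0$. Let $q$ be the smallest even integer with $q\ge\log_2(24k)$, and set
\begin{equation}\label{eq:par}
\eta:=\frac1{64q^4},\qquad\kappa:=\frac{\|X\|_1}\tau,\qquad\Lambda:=1+\ln(1+\kappa),\qquad T:=\Big\lceil\frac{16\Lambda}\eta\ln(k\Lambda)\Big\rceil .
\end{equation}
Define the even functions
\[
f(x):=\frac1q\ln(1+x^q),\qquad g(x):=xf'(x)=\frac{x^q}{1+x^q}.
\]
For $x>0$ they are smooth versions of $\max\{0,\ln x\}$ and of the indicator of $x>1$.

Let $R(X,w)=\sum_{j=1}^k\sigma_ju_jv_j^\intercal$ be an SVD. The \emph{potential} of $w$ and its \emph{scores} $\ell(w)=(\ell^f,\ell^b)$ are
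\begin{equation}\label{eq:score}
\Phi(w):=\sum_jf(\sigma_j),\qquad\ell^f(i):=\frac12\sum_jg(\sigma_j)u_j(i)^2,\qquad\ell^b(i):=\frac12\sum_jg(\sigma_j)v_j(i)^2 .
\end{equation}
A score measures how much a row or column takes part in the large components. Note that $|\ell(w)|=\sum_jg(\sigma_j)>0$.

The algorithm starts from the weights $w_0$ given by
\begin{equation}\label{eq:init}
w_0^f(i):=\frac\tau k+\frac{\|X_{i,*}\|_1}\kappa,\qquad w_0^b(j):=\frac\tau k+\frac{\|X_{*,j}\|_1}\kappa ,
\end{equation}
so $|w_0|=4\tau$. Up to scale and constant factors, these are the weights of~\cite{JO20}. For $s=0,\dots,T-1$, it then moves weight toward the rows and columns with high scores:
\begin{equation}\label{eq:update}
y_s:=w_0+20\tau\,\frac{\ell(w_s)}{|\ell(w_s)|},\qquad w_{s+1}:=w_s^{1-\eta}\,y_s^{\eta}.
\end{equation}
Among $w_0,\dots,w_T$ it selects the first $w$ for which $R(X,w)$ has the fewest singular values above $3$. It keeps these components and undoes the regularization.

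\smallskip\noindent\textbf{Every iterate meets Objective (i).\quad}
We have $y_s\ge w_0$ and $|y_s|=24\tau$. Induction and the weighted AM--GM inequality give
\begin{equation}\label{eq:inv}
w_s\ge w_0\qquad\text{and}\qquad|w_s|\le24\tau\qquad\text{for all }s.
\end{equation}

\noindent\textbf{Some iterate meets Objective (ii).\quad}
For the analysis, define the \emph{tail}
\[
\Psi(w):=\sum_{j>r}f\big(\sigma_j(R(X,w))\big).
\]
If $2r$ singular values exceed $3$, then $\Psi(w)\ge r\ln3>r$. So $\Psi(w)\le r$ implies Objective (ii). The comparison described in the introduction shows that a larger tail leaves room for improvement.

\begin{lemma}\label{lem:compare}
Assume~\eqref{eq:ass}. If $|w|\le24\tau$, then $w':=w/2+w^*$ satisfies $|w'|\le20\tau$ and
\[
\Phi(w')\le\Phi(w)-\Psi(w)+\tfrac34r .
\]
\end{lemma}
\begin{proof}
First, $|w'|\le12\tau+8\tau$. By Lemma~\ref{lem:la}(a), passing from $w$ to $w'$ at most doubles each singular value. As $f$ is increasing on $[0,\infty)$ and $f(2x)\le f(x)+\ln2$, the first $r$ terms of $\Phi(w')$ sum to at most $\Phi(w)-\Psi(w)+r\ln2$.

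Since $R(M,w')$ has rank at most $r$ and $w'\ge w^*$, Weyl's inequality gives $\sigma_j(R(X,w'))\le\|R(N,w')\|\le1/2$ for $j>r$. These terms sum to at most $kf(1/2)\le k2^{-q}\le1/24$. Finally, $r\ln2+1/24\le3r/4$.
\end{proof}

Appendix~\ref{app:alg} shows that $\Phi$ is a smooth convex function of $\ln w$ with gradient $-\ell(w)$. To first order, moving toward $y_s$ is at least as good as moving toward the unknown $w'$. The potential therefore falls geometrically as long as $\Psi>r$, which gives the following.

\begin{lemma}\label{lem:good}
Under~\eqref{eq:ass}, $\Psi(w_s)\le r$ for some $s\le T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:det}]
There are $T+1=\cO(\log^6(k+\kappa))$ SVDs. For the selected weights $w$ we have $\|R(X-\hM,w)\|\le3$ and $|w|\le24\tau$, so Lemma~\ref{lem:la}(b) gives $\cut{X-\hM}\le36\tau$. Under~\eqref{eq:ass}, Lemma~\ref{lem:good} shows that some iterate meets Objective (ii). Hence so does $w$, and $\rank\hM<2r$. Lemma~\ref{lem:rec} with $\theta=3$ bounds the error by $56\sqrt{3r}\,\tau\le100\sqrt r\,\tau$.
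\end{proof}

\appendix
\section{Preliminaries}
Besides Weyl's inequality $\sigma_j(A+B)\le\sigma_j(A)+\|B\|$, we use two classical results.

\begin{theorem}[Grothendieck factorization, see {\cite[Section 2]{Pis12}}]\label{th:gro}
There is a constant $K_G<2$ such that for every real matrix $A$ there are probability vectors $\mu,\nu$ with
\[
|x^\intercal Ay|\le K_G\cut A\Big(\sum_i\mu(i)x(i)^2\Big)^{1/2}\Big(\sum_j\nu(j)y(j)^2\Big)^{1/2}\qquad\text{for all }x,y\in\R^k.
\]
\end{theorem}

For a $C^1$ function $g$, let $g[\lambda,\mu]:=(g(\lambda)-g(\mu))/(\lambda-\mu)$, and let $g[\lambda,\lambda]:=g'(\lambda)$.

\begin{theorem}[Daleckii--Krein formula, see {\cite[Section V.3]{Bha97}}]\label{th:dk}
Let $H(t)$ be a smooth path of symmetric matrices and let $g$ be $C^1$. In an orthonormal eigenbasis of $H(t)$, with eigenvalues $\lambda_a$, the matrix $\frac d{dt}g(H(t))$ has entries $g[\lambda_a,\lambda_b]\,H'(t)_{a,b}$. In particular, $\frac d{dt}\tr g(H)=\tr(g'(H)H')$.
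\end{theorem}

\section{Pseudo-code for the algorithm}
\begin{algorithm}[H]
\caption{REBALANCED SVD}
\textbf{Input:} a matrix $X$, and optionally $\tau$ (by default $\tau=6\sqrt{k\|X\|_1}$)\\
\textbf{Output:} an estimate $\hM$
\begin{algorithmic}[1]
\STATE If $X=0$, return $0$. Otherwise set $q$, $\eta$, $T$ and $w_0$ as in~\eqref{eq:par} and~\eqref{eq:init}.
\FOR{$s=0,\dots,T$}
\STATE Compute the SVD $R(X,w_s)=\sum_j\sigma_ju_jv_j^\intercal$ and the scores $\ell$ in~\eqref{eq:score}.
\STATE $Y_s\gets\sum_{j:\,\sigma_j>3}\sigma_ju_jv_j^\intercal$
\STATE $w_{s+1}\gets w_s^{1-\eta}\,(w_0+20\tau\,\ell/|\ell|)^{\eta}$
\ENDFOR
\STATE Choose the first $s$ that minimizes $\rank Y_s$.
\STATE Return $\hM=D^{1/2}(w_s^f)\,Y_s\,D^{1/2}(w_s^b)$.
\end{algorithmic}
\end{algorithm}

\section{Analysis of the Rebalanced SVD}\label{app:alg}
\subsection{The potential is convex and smooth}
\begin{lemma}\label{lem:smooth}
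Let $w$ be weights, $\ell=\ell(w)$ and $h\in\R^{2k}$. Then $\Phi(we^h)\ge\Phi(w)-\langle\ell,h\rangle$. If $\|h\|_\infty\le1/(2q)$, then also
\[
\Phi(we^h)\le\Phi(w)-\langle\ell,h\rangle+2q\,\|h\|_\infty^2\,|\ell| .
\]
\end{lemma}
\begin{proof}
Let $\phi(t):=\Phi(we^{th})$, $B(t):=R(X,we^{th})$ and
\[
H(t):=\begin{pmatrix}0&B(t)\\B(t)^\intercal&0\end{pmatrix}.
\]
In terms of the SVD of $B(t)$, this matrix has eigenvalues $\pm\sigma_j$ and eigenvectors $(u_j,\pm v_j)/\sqrt2$. Since $f$ and $g$ are even, $\phi=\frac12\tr f(H)$ and the diagonal of $g(H(t))$ is $2\ell(we^{th})$.

Put $S:=D(h)$. Then $H(t)=e^{-tS/2}H(0)e^{-tS/2}$, so $H'=-(SH+HS)/2$. Theorem~\ref{th:dk} and $g(x)=xf'(x)$ give
\[
\phi'(t)=-\tfrac12\tr\big(g(H)S\big)=-\langle\ell(we^{th}),h\rangle .
\]
In an eigenbasis of $H(t)$ we have $H'_{a,b}=-S_{a,b}(\lambda_a+\lambda_b)/2$. Applying Theorem~\ref{th:dk} again,
\[
\phi''(t)=\frac12\sum_{a,b}S_{a,b}^2\,K(\lambda_a,\lambda_b),\qquad\text{where } K(\lambda,\mu):=g[\lambda,\mu]\,\frac{\lambda+\mu}2 .
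\]

We claim that $0\le K(\lambda,\mu)\le q\,(g(\lambda)+g(\mu))$. By symmetry and continuity, it suffices to treat $\lambda\ne0$ and $\mu=\rho\lambda$ with $|\rho|<1$. In that case
\[
K(\lambda,\mu)=\big(g(\lambda)-g(\mu)\big)\frac{1+\rho}{2(1-\rho)},\qquad0<\frac{1+\rho}{2(1-\rho)}\le\frac1{1-|\rho|}.
\]
Also $|\rho|^qg(\lambda)\le g(\mu)\le g(\lambda)$, so $0\le g(\lambda)-g(\mu)\le q(1-|\rho|)g(\lambda)$. This proves the claim.

Since $\sum_bS_{a,b}^2\le\|S\|^2=\|h\|_\infty^2$ for each $a$, the claim gives
\[
0\le\phi''(t)\le q\|h\|_\infty^2\tr g(H(t))=2q\|h\|_\infty^2\,|\ell(we^{th})| .
\]
Convexity of $\phi$ yields the first assertion. For the second, let $t\in[0,1]$. By Lemma~\ref{lem:la}(a), $\sigma_j(B(t))\le e^{\|h\|_\infty}\sigma_j(B(0))$. As $g(cx)\le c^qg(x)$ for $c\ge1$, we get $|\ell(we^{th})|\le e^{1/2}|\ell|\le2|\ell|$. Thus $\phi''\le4q\|h\|_\infty^2|\ell|$ on $[0,1]$, and Taylor's theorem finishes the proof.
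\end{proof}

\subsection{Rebalanced SVD achieves Objective (ii)}
For use in Theorem~\ref{th:fast}, we prove Lemma~\ref{lem:good} in a stronger form. At each step, $\ell=\ell(w_s)$ in~\eqref{eq:update} may be replaced by any nonzero $\hat\ell\ge0$ with
\begin{equation}\label{eq:approx}
\|\hat\ell-\ell\|_1\le\frac{|\ell|+1}{16q^2}.
\end{equation}
The invariants~\eqref{eq:inv} are unaffected.

\begin{lemma}\label{lem:step}
Assume~\eqref{eq:ass} and~\eqref{eq:approx}. If $\Psi(w_s)>r$, then $\Phi(w_{s+1})\le\Phi(w_s)-\frac\eta{16}\Psi(w_s)$.
\end{lemma}
\begin{proof}
Write $w=w_s$, $y=y_s$, $\Psi=\Psi(w)$ and $w'=w/2+w^*$. We have $g\le1$, and $g\le qf$ because $x/(1+x)\le\ln(1+x)$. Since $\Psi>r\ge1$,
\begin{equation}\label{eq:mass}
|\ell|+1\le r+q\Psi+1\le2q\Psi .
\end{equation}
By~\eqref{eq:inv}, all coordinates of $w$, $y$ and $w'$ lie in $[\tau/(2k),24\tau]$. Hence $\|\ln(y/w)\|_\infty$ and $\|\ln(y/w')\|_\infty$ are at most $\ln(48k)\le q$.

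The direction toward $w'$ is a descent direction. Indeed, Lemmas~\ref{lem:smooth} and~\ref{lem:compare} give
\begin{equation}\label{eq:dir1}
\langle\ell,\ln(w'/w)\rangle\ge\Phi(w)-\Phi(w')\ge\Psi-\tfrac34r\ge\Psi/4 .
\end{equation}
Next we compare $y$ with $w'$. Let $\pi=\hat\ell/|\hat\ell|$, so that $y\ge20\tau\pi$. Using $\ln x\le x-1$,
\[
\langle\pi,\ln(w'/y)\rangle\le\sum_i\pi(i)\frac{w'(i)}{y(i)}-1\le\frac{|w'|}{20\tau}-1\le0 .
\]
So $\langle\hat\ell,\ln(y/w')\rangle\ge0$, and by~\eqref{eq:approx} and~\eqref{eq:mass},
\begin{equation}\label{eq:dir2}
\langle\ell,\ln(y/w')\rangle\ge-q\,\|\hat\ell-\ell\|_1\ge-\Psi/8 .
\end{equation}

Now $w_{s+1}=we^h$ with $h=\eta\ln(y/w)$. Adding~\eqref{eq:dir1} and~\eqref{eq:dir2} gives $\langle\ell,h\rangle\ge\eta\Psi/8$. Also $\|h\|_\infty\le\eta q\le1/(2q)$. By Lemma~\ref{lem:smooth} and~\eqref{eq:mass},
\[
\Phi(w_{s+1})-\Phi(w)\le-\frac{\eta\Psi}8+4q^4\eta^2\Psi=-\frac{\eta\Psi}{16}.\qedhere
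\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Suppose that $\Psi(w_s)>r$ for all $s\le T$. Since $w_s\ge w_0$, Lemma~\ref{lem:la}(d) gives $\|R(X,w_s)\|\le\kappa$. So each term of $\Phi(w_s)$ is at most $f(\kappa)\le\ln(1+\kappa)=\Lambda-1$. Therefore $\Phi(w_0)\le k\Lambda$ and
\[
\Phi(w_s)\le r(\Lambda-1)+\Psi(w_s)\le\Lambda\Psi(w_s).
\]
Lemma~\ref{lem:step} now gives $\Phi(w_{s+1})\le(1-\frac\eta{16\Lambda})\Phi(w_s)$. By the choice of $T$,
\[
\Psi(w_T)\le\Phi(w_T)\le k\Lambda\,e^{-\eta T/(16\Lambda)}\le1\le r,
\]
a contradiction.
\end{proof}

\section{Proofs of Theorems~\ref{th:main}, \ref{th:oracle} and~\ref{th:fast}}
Let $n\ge48k$ and let $\mathcal E$ be the event $\cut N\le\sqrt{12kn}$. By Theorem~\ref{th:noise}, it has probability at least $1-e^{-k}$. On $\mathcal E$, testing with all-ones vectors gives $\big|\|X\|_1-n\big|\le\sqrt{12kn}\le n/2$. The default $\tau=6\sqrt{k\|X\|_1}$ then satisfies
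\begin{equation}\label{eq:tau}
\cut N+\tfrac34\sqrt{kn}\le\sqrt{18kn}\le\tau\le7.35\sqrt{kn}.
\end{equation}

\subsection{Exact low rank}
\begin{proof}[Proof of Theorem~\ref{th:main}]
The number of SVDs is bounded in Theorem~\ref{th:det}. On $\mathcal E$, condition~\eqref{eq:ass} holds, so that theorem gives $\rank\hM<2r$ and $\|\hM-M\|_1\le735\sqrt{krn}$.

For the expectation, Lemma~\ref{lem:la}(c) shows that $\|\hM-X\|_1\le36\sqrt k\,\tau=216k\sqrt{\|X\|_1}$ for every $X$. Also $\|N\|_1\le k\|N\|_F$ and $\E\|N\|_F^2\le n$. Hence $(\E\|\hM-M\|_1^2)^{1/2}\le217k\sqrt n$. By Cauchy--Schwarz, the complement of $\mathcal E$ contributes at most $217ke^{-k/2}\sqrt n\le217\sqrt n$ to $\E\|\hM-M\|_1$. Divide by $n$.
\end{proof}

\subsection{Approximate low rank}
\begin{proof}[Proof of Theorem~\ref{th:oracle}]
Assume $\mathcal E$. Fix $r$, a matrix $A$ of rank at most $r$, and positive probability vectors $a,b$. Put $w=(a,b)$, $E=R(M-A,w)$, $\rho=\|E\|_F$ and $\gamma=\frac34\sqrt{kn}$. Let $E'$ consist of the SVD components of $E$ with singular value above $\gamma$. There are at most $\rho^2/\gamma^2$ of them.

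Define $M'$ by $R(M'-A,w)=E'$. Then $\rank M'\le r+\rho^2/\gamma^2$. Since $|w|=2$ and $R(M-M',w)=E-E'$, parts (b) and (c) of Lemma~\ref{lem:la} give $\cut{M-M'}\le\gamma$ and $\|M-M'\|_1\le\rho$. By~\eqref{eq:tau}, $\cut{X-M'}\le\tau$. Applying Theorem~\ref{th:det} to $M'$,
\[
\|\hM-M\|_1\le100\tau\big(\sqrt r+\rho/\gamma\big)+\rho\le735\sqrt{krn}+981\rho .
\]
Take the infimum over $A,a,b$ and $r$.
\end{proof}

\subsection{A faster implementation}
\begin{proof}[Proof of Theorem~\ref{th:fast}]
Assume $\mathcal E$, so that~\eqref{eq:ass} holds, $\kappa=\cO(\sqrt{n/k})$ and $T=\tilde\cO(1)$. The SVD was used for the scores and for the truncation. We replace each use.

\emph{Scores.} Let $H$ be the symmetric matrix built from $R(X,w_s)$ as in Lemma~\ref{lem:smooth}. It has $2z$ nonzero entries and $\|H\|\le\kappa$. With $d=q/2$ and $\mathrm i=\sqrt{-1}$, put
\[
G:=H^d(H^d+\mathrm iI)^{-1}=\frac1d\sum_{\omega:\ \omega^d=-\mathrm i}H(H-\omega I)^{-1}.
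\]
The identity is the logarithmic derivative of $x^d+\mathrm i$, multiplied by $x/d$. Since $GG^*=g(H)$, we have $\|G\|\le1$ and $\ell(j)=\frac12\E|(G\xi)(j)|^2$ for a real standard Gaussian vector $\xi$.

Average $\frac12|(G\xi)(j)|^2$ over $\cO(q^4\log(kT))$ fresh independent vectors $\xi$. Apply the $\chi^2$ tail bound to the real and imaginary parts, and a union bound over coordinates and steps. With probability at least $1-k^{-2}/3$, all scores in all steps are estimated to relative error $1/(32q^2)$.

It remains to apply $G$. Each $\omega$ satisfies $\omega^q=-1$ with $q$ even, so $|\mathrm{Im}\,\omega|\ge\sin(\pi/q)\ge2/q$. Write
\[
(H-\omega I)^{-1}=(H-\bar\omega I)\,P^{-1},\qquad P:=(H-\mathrm{Re}\,\omega\,I)^2+(\mathrm{Im}\,\omega)^2I .
\]
The eigenvalues of $P$ lie in $[4/q^2,(1+\kappa)^2]$. For condition number $c$, conjugate gradients reaches relative error $\delta$ in $\cO(\sqrt c\log(c/\delta))$ iterations. So $G\xi$ can be computed to within $\delta\|\xi\|$ in $\tilde\cO((z+k)(1+\kappa)\log(1/\delta))$ operations. This error changes the vector of squared moduli by at most $3\delta\|\xi\|^2$ in $L_1$ norm. Take $\delta=1/(200q^2(1+\|\xi\|^2))$. By Gaussian tail bounds, $\log(1/\delta)=\tilde\cO(1)$ throughout, except with probability $k^{-2}/3$. Finally, add $1/(128kq^2)$ to every estimated score to make it positive. The resulting vectors satisfy~\eqref{eq:approx}, so some iterate has $\sigma_{2r}(R(X,w_s))\le3$.

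\emph{Truncation.} We use two standard routines. First, for a matrix $B$ with $z$ nonzero entries, randomized subspace iteration~\cite{MM15} takes $\tilde\cO((z+k)m+km^2)$ operations and returns a factored $Y$ of rank at most $m$. With probability at least $0.99$, $\|B-Y\|\le2\sigma_{m+1}(B)$. For $m\ge k$ we simply take $Y=B$. Second, the randomized power method~\cite{KW92} returns a lower bound on $\|B-Y\|$. After $\tilde\cO(\log(1/\delta))$ matrix--vector products, this bound is at least $\|B-Y\|/2$ with probability at least $1-\delta$.

For $m=1,2,4,\dots$, and for each $s\le T$, run the first routine $\cO(\log k)$ times on $B=R(X,w_s)$ and test each result with the second. Stop at the first $Y$ whose estimated residual is at most $6$, and return $D^{1/2}(w_s^f)\,Y\,D^{1/2}(w_s^b)$.

Let $m_0<4r$ be the smallest power of two with $m_0\ge2r-1$. There are $\tilde\cO(1)$ tests with $m\le m_0$. Except with probability $k^{-2}/3$, all of them are accurate within a factor of two, and some candidate for $m_0$ has residual at most $6$. Then the search stops with $m\le m_0$ and $\|B-Y\|\le12$. Lemma~\ref{lem:rec} gives $L_1$ error at most $200\sqrt{5r}\,\tau=\cO(\sqrt{krn})$. The search takes $\tilde\cO((z+k)r+kr^2)$ operations.
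\end{proof}

\subsection{Collaborative filtering and Markov chains}
\begin{proof}[Proof of Corollary~\ref{cor:cf}]
Here $M=pF$ and $n\le pk^2$. Theorem~\ref{th:noise} with $\bar n=pk^2$ gives $\cut N\le\tau$ with the stated probability. Theorem~\ref{th:det} then gives $p\|\widehat F-F\|_1\le100\sqrt{12rpk^3}$. Divide by $pk^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
Let $X$ count the observed pairs $(i_1,j_1),\dots,(i_n,j_n)$, so that the default $\tau$ is $6\sqrt{kn}$. Let $M_{i,j}:=n_iQ_{i,j}$. This matrix is random, but always has rank at most $r$. For sign vectors $u,v$,
\[
u^\intercal(X-M)v=\sum_{s=1}^nu(i_s)\big(v(j_s)-(Qv)(i_s)\big).
\]
Given the past and $i_s$, the $s$th term has mean zero and lies in a known interval of length $2$. By the Azuma--Hoeffding inequality and a union bound,
\[
\Pr(\cut{X-M}>\tau)\le4^ke^{-\tau^2/(2n)}\le e^{-k}.
\]
Outside this event, Theorem~\ref{th:det} gives $\|\hM-M\|_1\le600\sqrt{krn}$.

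Let $x$ be the positive part of $\hM_{i,*}$, so $\|x-M_{i,*}\|_1\le\|\hM_{i,*}-M_{i,*}\|_1$. Set $\widehat Q_{i,*}=x/|x|$, or uniform if $x=0$. Then $\|n_i\widehat Q_{i,*}-x\|_1=\big|n_i-|x|\big|\le\|x-M_{i,*}\|_1$. Hence $n_i\|\widehat Q_{i,*}-Q_{i,*}\|_1\le2\|\hM_{i,*}-M_{i,*}\|_1$. Sum over $i$.
\end{proof}

The same clipping and normalization turns $\hM/n$ in Theorem~\ref{th:main} into a probability distribution, and at most doubles the loss.

\section{Properties of the noise matrix}\label{app:noise}
\begin{proof}[Proof of Theorem~\ref{th:noise}]
Fix sign vectors $u,v$ and let $\lambda=\sqrt{3k/\bar n}\le1$. Apply~\eqref{eq:mgf} with $A=\lambda uv^\intercal$. Since $e^x-1-x\le x^2$ for $|x|\le1$, we get $\E e^{\lambda u^\intercal Nv}\le e^{\bar n\lambda^2}=e^{3k}$. By Markov's inequality,
\[
\Pr\big(u^\intercal Nv>\sqrt{12k\bar n}\big)\le e^{3k-6k}.
\]
There are $4^k\le e^{2k}$ pairs $u,v$.
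\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Take $\mu,\nu$ from Theorem~\ref{th:gro} for $A=N$, and put $w^*=4\tau(\mu,\nu)$. For $w\ge w^*$ and unit vectors $u,v$, let $x=D^{-1/2}(w^f)u$ and $y=D^{-1/2}(w^b)v$. Both $\sum_i\mu(i)x(i)^2$ and $\sum_j\nu(j)y(j)^2$ are at most $1/(4\tau)$. Hence $|u^\intercal R(N,w)v|=|x^\intercal Ny|\le2\tau/(4\tau)$.
\end{proof}

\section{The lower bound}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{th:lower}]
We use Assouad's method. Let $\mu=n/k^2$ and $\alpha=\frac1{16}\sqrt{kr/n}$. Split the columns into $r$ groups of size at most $2k/r$, and form $\lfloor k/2\rfloor$ disjoint pairs of rows. A \emph{cell} is the product of a row pair and a column group.

Give each cell $c$ a sign $\theta_c$. Set the entries in its first row to $\mu(1+\alpha\theta_c)$ and those in its second row to $\mu(1-\alpha\theta_c)$. Entries of an unpaired row equal $\mu$. The resulting matrix $M^\theta$ has at most $r$ distinct columns and $\|M^\theta\|_1=n$. It is a valid model matrix in each setting. For collaborative filtering take ratings in $\{0,1\}$, so that $X_{i,j}\sim\mathrm{Ber}(M^\theta_{i,j})$. In the last three settings all success probabilities are at most $3/4$.

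Let $\theta,\theta'$ differ only in the cell $c$, which has $|c|\le4k/r$ entries. In each setting, the Kullback--Leibler divergence between the two laws of $X$ is at most
\[
4\sum_{i,j}\frac{(M^\theta_{i,j}-M^{\theta'}_{i,j})^2}{M^{\theta'}_{i,j}}\le4\cdot\frac{4k}r\cdot\frac{4\alpha^2\mu^2}{\mu/2}=\frac12 .
\]
Here we bounded the divergence by $(\lambda-\lambda')^2/\lambda'$ for a Poisson entry, and by the $\chi^2$ divergence for a single draw or Bernoulli trial.

By Pinsker's inequality, the two laws are within total variation distance $1/2$. The two matrices are at $L_1$ distance $2\alpha\mu|c|$ on $c$. So the two expected errors of any estimator on $c$ sum to at least $\alpha\mu|c|$. Average over $\theta$ and sum over the cells, which cover at least $2k^2/3$ entries. The average expected $L_1$ error is at least $\alpha\mu k^2/3=\alpha n/3$.
\end{proof}

\section{Linear algebra proofs}\label{app:la}
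\begin{proof}[Proof of Lemma~\ref{lem:la}]
Write $B=R(A,w)$, and note that $\sqrt{|w^f||w^b|}\le|w|/2$.

(a) The matrix $R(A,w')$ is $B$ multiplied on each side by a diagonal matrix of norm at most $c^{-1/2}$. Use $\sigma_j(PBQ)\le\|P\|\,\sigma_j(B)\,\|Q\|$.

(b) For sign vectors $u,v$, we have $u^\intercal Av=(D^{1/2}(w^f)u)^\intercal B\,(D^{1/2}(w^b)v)\le\sqrt{|w^f||w^b|}\,\|B\|$.

(c) By Cauchy--Schwarz, $\|A\|_1=\sum_{i,j}\sqrt{w^f(i)w^b(j)}\,|B_{i,j}|\le\sqrt{|w^f||w^b|}\,\|B\|_F$. Also $\|B\|_F\le\sqrt{\rank B}\,\|B\|$ and $\rank B=\rank A$.

(d) For unit vectors $u,v$, Cauchy--Schwarz gives
\[
|u^\intercal Bv|\le\Big(\sum_{i,j}\frac{|A_{i,j}|\,u(i)^2}{w^f(i)}\Big)^{1/2}\Big(\sum_{i,j}\frac{|A_{i,j}|\,v(j)^2}{w^b(j)}\Big)^{1/2}\le c.\qedhere
\]
\end{proof}

\end{document}
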